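# Permutation invariant distribution functions: sorting, averaging, and sharp rates in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting and averaging are two standard ways to make an estimator permutation invariant. The sorted empirical CDF, $F_n(\operatorname{sort}t)$, was recently introduced as an ingredient of a test of invariance. Two questions about it seem not to have been asked: (1) whether it estimates an invariant CDF better than $F_n$, which has the same distribution at every point; (2) how it compares with averaging. We answer both, up to universal constants, for every sample size $n$ and dimension $d$. For $n\ge d$, the worst-case sup-norm error of $F_n$ is of order $\sqrt{d/n}$, and we show that: (i) sorting reduces it to the exact order $(\log d)^{5/4}/\sqrt n$; (ii) averaging over all permutations gives $\sqrt{(\log d)/n}$, which is the minimax rate; (iii) the number of permutations per observation needed to reach this rate is of order $(\log d)^{3/2}$ with sorting, and $d/\log d$ without it. The fractional exponents come from random matching in the plane.

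## 1 Introduction

A known symmetry should make estimation easier. One can exploit it by averaging over the group or over random group elements (Chen et al., 2020), by moving each input to a canonical representative (Kaba et al., 2023), or by averaging over a few input-dependent elements (Puny et al., 2022). For permutations of coordinates, the natural representative of a vector is its sorted version.

Anonymous (n.d.) applies sorting to the empirical CDF $F_n$ of a sample from a $d$-variate distribution $F$. That paper forms $\widetilde F_n(t)=F_n(\operatorname{sort}t)$ and tests invariance with the statistic $T=\sqrt n\|\widetilde F_n-F_n\|_\infty$. When it turns to estimating the density, it uses averaging, which lowers the variance. Sorting cannot lower the variance of $F_n$: if $F$ is invariant, both $nF_n(t)$ and $n\widetilde F_n(t)$ are binomial with parameters $n$ and $F(t)$. We ask whether $\widetilde F_n$ is nevertheless a better estimator of the whole function $F$.

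Our first result is that it tolerates exponentially larger dimensions. Uniformly over invariant distributions, $F_n$ is consistent in the sup norm if and only if $d=o(n)$, whereas $\widetilde F_n$ is consistent if and only if $\log d=o(n)$. We find the exact order of its error.

Second, we determine the minimax rate. It is attained by the average of $F_n$ over all $d!$ permutations, and sorting misses it by an unbounded factor.

Third, we find the best error achievable with $q$ permutations per observation, for every $q$. The case $q=1$ shows that no other choice of representatives improves on sorting by more than a constant. For $n\ge d$, the results are as follows.

| Estimator | Order of the worst-case sup-norm error |
|---|---|
| Empirical CDF (classical) | $\sqrt{d/n}$ |
| Sorted empirical CDF | $(\log d)^{5/4}/\sqrt n$ |
| $q$ permutations, without sorting | $\sqrt{(\log d+d/q)/n}$ |
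| $q$ permutations, with sorting | $\sqrt{(\log d+(\log d)^{5/2}/q)/n}$ |
| All permutations; minimax rate | $\sqrt{(\log d)/n}$ |

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. Superscripts index coordinates, inequalities between vectors are coordinatewise, and $[\,\cdot\,]$ is an indicator. A point $t$ is sorted if $t^1\le\dots\le t^d$. We write $S_d$ for the permutation group and $O_t=\{x\in[0,1]^d:x\le t\}$. Throughout, $n\ge1$, $d\ge2$, and
$$L:=\lceil\log_2d\rceil,\qquad \ell_n:=\log\big(e+\min\{d,n/L\}\big).$$
Thus $\ell_n\asymp\log d$ when $n\ge d$.

**Definition 1.1** Let $\mathcal F_d$ be the set of CDFs of distributions on $[0,1]^d$ satisfying $F(\sigma(t))=F(t)$ for all $t$ and all $\sigma\in S_d$. For an estimator $\hat F$ based on i.i.d. observations $X_1,\dots,X_n$ from $F$, set
$$\mathcal R(\hat F):=\sup_{F\in\mathcal F_d}\mathbb E\|\hat F-F\|_\infty .$$

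## 2 Estimating permutation invariant CDFs with sorting

Put $k_r=2^r\wedge d$. Divide the coordinates into the blocks $I_0=\{1\}$ and $I_r=\{k_{r-1}+1,\dots,k_r\}$ for $1\le r\le L$. The *skeleton* of a sorted point $s$ is $(s^{k_0},\dots,s^{k_L})$. If $s$ has skeleton $u$, then $s^j\in[u_{r-1},u_r]$ for $j\in I_r$. The following proposition limits how much the choices within these intervals can matter.

**Proposition 2.1** *Let $X\sim F\in\mathcal F_d$ and $0\le u_0\le\dots\le u_L\le1$. Define $b\in[0,1]^d$ by $b^j=u_r$ for $j\in I_r$, and let*
$$w_r:=\sum_{j\in I_r}\mathbb P(X\le b,\ X^j>u_{r-1}).$$
*Then $\sum_{r=1}^Lw_r\le2$.*

**Proof:** Let $E_a$ be the set of points that exceed $b$ in coordinate $a$ and in no other coordinate. These sets are disjoint. For $a\in I_{r-1}$ and $j\in I_r$, swapping coordinates $a$ and $j$ maps $\{x\le b,\ x^j>u_{r-1}\}$ into $E_a$. By invariance, $w_r\le|I_r|\,\mathbb P(X\in E_a)$. Since $|I_r|\le2|I_{r-1}|$, averaging over $a$ gives $w_r\le2\sum_{a\in I_{r-1}}\mathbb P(X\in E_a)$. Now sum over $r$. $\square$

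**The sorted empirical CDF.** We study
$$\widetilde F_n(t)=\frac1n\sum_{i=1}^n[X_i\le\operatorname{sort}t].$$

**Theorem 2.2** *For all $n$ and $d$,*
$$\mathcal R(\widetilde F_n)\asymp1\wedge\Big(\sqrt{L/n}\;\ell_n^{3/4}\Big).$$
*Once $\min\{d,n/L\}$ exceeds a universal constant, the uniform distribution attains this order. Moreover, for every $F\in\mathcal F_d$ and $z>0$,*
$$\mathbb P\Big(\sqrt n\,\|\widetilde F_n-F\|_\infty>C\sqrt L\,\ell_n^{3/4}+z\Big)\le e^{-2z^2}.\tag{1}$$

**Remark.** The theorem needs no continuity, and no condition on dependence beyond invariance. It does not follow from a reduction in VC dimension. The sorted orthants still shatter the $d$ points $(j/d)e_j$, where the $e_j$ are the standard basis vectors.

**Sketch of the proof.** Fix a skeleton. In block $r$, the remaining freedom is a monotone curve in a rectangle of mass $w_r$. By the up-right matching theorem, such curves produce fluctuations of order at most $\sqrt{w_r}\,\ell_n^{3/4}$. Proposition 2.1 gives $\sum_r\sqrt{w_r}\le\sqrt{2L}$. Only skeletons determined by at most $L+1$ observations matter, so a union bound over them is affordable. For the lower bound, we show that under the uniform distribution the fluctuations of order $L$ blocks do add up. Sections A.2 and A.5 give the details.

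**Bands and tests.** Inequality (1) yields a confidence band for $F$ whose width tends to zero whenever $\log d=o(n)$. Also, under invariance, the triangle inequality gives
$$\mathbb E\big|T-\sqrt n\|F_n-F\|_\infty\big|\lesssim(\log d)^{5/4}.$$
So $T$ is close to the Kolmogorov–Smirnov statistic that one would compute if $F$ were known, although both can be of order $\sqrt d$.

**Related work.** VC theory gives $\mathbb E\|F_n-F\|_\infty\lesssim\sqrt{d/n}$ for every $F$. Doerr (2014) proved that this is sharp for the uniform distribution when $n\ge d$. A tail bound $d(n+1)e^{-2nz^2}$ for $\|F_n-F\|_\infty$ is sometimes quoted from Naaman (2021), but it cannot hold for all $n$ and $d$: if $X$ is a uniformly chosen basis vector and $d=2n$, the error is always at least $1/2$.

Chaimanowong & Zhu (2024) bound the error of kernel interpolation with sorted inputs. Sverdlov et al. (2026) compare canonicalization with averaging through covering-number upper bounds for Lipschitz models, and in that framework sorting receives the same bound as averaging. For CDFs, Theorems 2.2 and 3.3 separate the actual risks. The exponent $3/4$ for up-right matching is due to Shor (1986), Rhee & Talagrand (1988), and Leighton & Shor (1989).

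## 3 Estimating permutation invariant CDFs with averaging

**The averaged empirical CDF.** Define
$$\phi_t(x):=\frac1{d!}\sum_{\sigma\in S_d}[x\le\sigma(t)],\qquad \overline F_n(t):=\frac1n\sum_{i=1}^n\phi_t(X_i).$$
The sum over permutations has a closed form. It is the classical count of rook placements on a Ferrers board (see Goldman et al., 1975).

**Proposition 3.1** *Let $x^{(1)}\ge\dots\ge x^{(d)}$ be the coordinates of $x$ in decreasing order, and let $m_k=\#\{j:t^j<x^{(k)}\}$. Then*
$$\phi_t(x)=\prod_{k=1}^d\Big(1-\frac{m_k}{d-k+1}\Big)_+ .$$

**Proof:** Assign coordinates of $t$ to $x^{(1)},x^{(2)},\dots$ in turn. Exactly $d-m_k$ coordinates are large enough for $x^{(k)}$, and they include the $k-1$ already assigned. Hence there are $\prod_k(d-m_k-k+1)_+$ admissible assignments. $\square$

The formula leads to an entropy bound that is logarithmic in $d$. Here $N$ denotes the covering number.

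**Lemma 3.2** *For every probability measure $Q$ on $[0,1]^d$ and every $\varepsilon\in(0,1]$,*
$$\log N\big(\varepsilon,\{\phi_t:t\in[0,1]^d\},L^2(Q)\big)\lesssim\frac{\log d}{\varepsilon}\log\frac e\varepsilon .$$

**Theorem 3.3** *For all $n$ and $d$,*
$$\inf_{\hat F}\mathcal R(\hat F)\asymp\mathcal R(\overline F_n)\asymp1\wedge\sqrt{L/n},$$
*where the infimum is over all estimators, including randomized ones. The lower bound already holds for mixtures of distributions with i.i.d. coordinates.*

These two results are proved in Sections A.3 and A.4.

**Implementation.** Sort each observation once. For a given $t$, merging two sorted lists produces all the $m_k$ for one observation. Thus $\overline F_n(t)$ can be evaluated exactly in $O(nd+d\log d)$ arithmetic operations.

**Related work.** Chen et al. (2023) and Tahmasebi & Jegelka (2024) estimate invariant distributions in Wasserstein and kernel metrics. In the Wasserstein bounds of the latter paper, a finite group multiplies the effective sample size by its order, with constants that depend on the underlying space. Theorem 3.3 concerns the Kolmogorov distance and has constants free of $d$. The gain in effective sample size is of order $d/\log d$.

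## 4 A computational perspective

Sorting compares each observation with one rearrangement of $t$, and averaging accounts for all of them. We now treat the range in between.

**Definition 4.1** A *rule of size $q$* is an estimator of the form
$$\hat F(t)=\frac1{nq}\sum_{i=1}^n\sum_{k=1}^q[X_i\le\sigma_{i,k,t}(t)].$$
The permutations may depend on $i$, $k$, $t$ and on auxiliary randomness, but not on the data. The rule is *oblivious* if they do not depend on $t$.

Every canonicalization gives a rule of size one, and equal-weight averaging over a frame of $q$ elements gives a rule of size $q$. Data augmentation gives an oblivious rule.

**Theorem 4.2** *Let $q\ge1$, and let the $\sigma_{ik}$ be independent uniform permutations. The following hold for all $n$ and $d$.*

*(i) Over all rules of size $q$,*
$$\inf\mathcal R(\hat F)\asymp1\wedge\sqrt{\frac Ln\Big(1+\frac{\ell_n^{3/2}}q\Big)} .$$
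*This order is attained by $\frac1{nq}\sum_{i,k}[X_i\le\sigma_{ik}(\operatorname{sort}t)]$.*

*(ii) Over oblivious rules of size $q$,*
$$\inf\mathcal R(\hat F)\asymp1\wedge\sqrt{\frac1n\Big(L+\frac dq\Big)} .$$
*This order is attained by $\frac1{nq}\sum_{i,k}[X_i\le\sigma_{ik}(t)]$.*

**Sketch of the proof.** The main point is the lower bound in (i), which must hold however the permutations vary with $t$. Under the uniform distribution, the covariance of $\hat F/F$ dominates that of a planar white noise. The coefficients of this noise are integer multiples of $1/q$, so their squares are at least $1/q$ times their absolute values. Summing over coordinates then eliminates the permutations and leaves a supremum over monotone curves. Section A.5 gives the details.

**The trade-off.** For $n\ge d$, order $(\log d)^{3/2}$ permutations per observation are necessary and sufficient for a rule to reach the minimax rate. An oblivious rule needs order $d/\log d$.

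**Related work.** Tahmasebi & Weber (2026) show that $O(\log|G|)$ elements of a finite group $G$ suffice for approximate symmetry in $L^2$ at fixed accuracy. For $S_d$ this is $O(d\log d)$. Tahmasebi et al. (2026) study estimation in a space of dimension $r$ whose invariant part has dimension $r_{\rm inv}$, and find that about $r/r_{\rm inv}$ random augmentations recover the invariant rate. Part (ii) is a sup-norm counterpart of that threshold. Part (i) shows that dependence on the evaluation point lowers it to a power of $\log d$, and identifies the power.

## References

Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript under review, n.d.

L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15, 1987.

W. Chaimanowong and Y. Zhu. Approximating invariant functions with the sorting trick is theoretically justified. arXiv:2403.01671, 2024.

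S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

S. Chen, E. Dobriban, and J. H. Lee. A group-theoretic framework for data augmentation. *Journal of Machine Learning Research*, 21, 2020.

Z. Chen, M. Katsoulakis, L. Rey-Bellet, and W. Zhu. Sample complexity of probability divergences under group symmetry. In *ICML*, 2023.

B. Doerr. A lower bound for the discrepancy of a random point set. *Journal of Complexity*, 30, 2014.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

J. Goldman, J. Joichi, and D. White. Rook theory I: Rook equivalence of Ferrers boards. *Proceedings of the AMS*, 52, 1975.

Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 61, 2015.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. In *ICML*, 2023.

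T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

M. Naaman. On the tight constant in the multivariate Dvoretzky–Kiefer–Wolfowitz inequality. *Statistics & Probability Letters*, 173, 2021.

O. Puny et al. Frame averaging for invariant and equivariant network design. In *ICLR*, 2022.

W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the AMS*, 307, 1988.

P. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 1986.

Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

B. Tahmasebi and S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. In *ICML*, 2024.

B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. In *ICLR*, 2026.

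B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Appendix

### A.1 Preliminary lemmas and their proofs

For a probability measure $P$ and a class of sets $\mathcal A$, let
$$\rho_n(\mathcal A):=\frac1{\sqrt n}\,\mathbb E\sup_{A\in\mathcal A}\sum_{i=1}^n\epsilon_i[X_i\in A],$$
where the $X_i\sim P$ and the uniform signs $\epsilon_i$ are all independent. For finite $\mathcal A$, let $g(\mathcal A):=\mathbb E\max_{A\in\mathcal A}W(A)$. Here $W$ is white noise, the centered Gaussian process with covariance $P(A\cap B)$. Its increments have variance $P(A\triangle B)$.

Besides symmetrization and the bounded differences inequality, we use the following known results.

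* **Gaussian comparison.** The expected maximum of $M$ centered Gaussians with variances at most $v$ is at most $\sqrt{2v\log M}$. If every increment variance of one centered Gaussian vector is at most that of another, the expected maxima are in the same order (Sudakov–Fernique).
* **Chaining.** For finite $\mathcal A$,
$$\rho_n(\mathcal A)\lesssim g(\mathcal A)+\log(e|\mathcal A|)/\sqrt n.\tag{2}$$
This combines Bernstein's inequality, chaining with two distances, and the majorizing measure theorem (Talagrand, 2014, Theorems 2.2.23 and 2.4.1).
* **Entropy bounds.** A class of sets of VC dimension at most $V$ satisfies $\log N(\varepsilon,\cdot,L^2(Q))\lesssim V\log(e/\varepsilon)$ for all $Q$. For a class of $[0,1]$-valued functions, the expected suprema of the empirical and Rademacher processes are at most $C\int_0^1\sup_Q\sqrt{1+\log N(\varepsilon,\cdot,L^2(Q))}\,d\varepsilon$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1).
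* **Up-right matching.** Give $n\ge2$ independent uniform points of the unit square independent uniform signs. Match as many plus points as possible to distinct minus points above and to their right. The expected number of unmatched points is of order $\sqrt n\log^{3/4}n$ (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989).

Let $\mathcal M$ be the set of nondecreasing functions $h:(0,1]\to[0,1]$, each identified with the region under its graph. By Hall's theorem, the number of unmatched plus points is the largest sum of signs in an upper set. After a reflection, the matching theorem therefore says that, for the uniform measure on the square,
$$\rho_n(\mathcal M)\asymp\log^{3/4}(en).\tag{3}$$

**Lemma A.1** *Suppose $\mathcal A$ is covered by $M$ brackets $\{A:B\subset A\subset B'\}$, each of size $P(B'\setminus B)\le\delta$. If $\mathcal A_0$ consists of one set from each bracket, then*
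$$\rho_n(\mathcal A)\lesssim g(\mathcal A_0)+\delta\sqrt n+\log(eM)/\sqrt n .$$

**Proof:** Replacing $A$ by the representative of its bracket changes the signed sum by at most $Z=\#\{i:X_i\in B'\setminus B\}$. Since $\mathbb Ee^Z\le e^{2n\delta}$, the expected maximum of the $M$ counts is at most $\log M+2n\delta$. Apply (2) to $\mathcal A_0$. $\square$

The next lemma uses Lindeberg's method with a smooth maximum, as in Chatterjee (2005). We include the proof because we need the precise power of $\log M$.

**Lemma A.2** *Let $Y_1,\dots,Y_n$ be independent centered vectors in $[-2,2]^M$, with $M\ge2$. Let $Z$ be centered Gaussian with the same covariance as $S=n^{-1/2}\sum_iY_i$. Then*
$$\big|\mathbb E\max_aS^a-\mathbb E\max_aZ^a\big|\lesssim(\log M)^{2/3}n^{-1/6}.$$
*In particular, $|\rho_n(\mathcal A)-g(\mathcal A)|\lesssim(\log|\mathcal A|)^{2/3}n^{-1/6}$.*

**Proof:** Both expectations lie in $[0,C\sqrt{\log M}]$, which suffices when $\log M>n$. Otherwise put $\beta=(\sqrt n\log M)^{1/3}\le\sqrt n$ and $f(z)=\beta^{-1}\log\sum_ae^{\beta z^a}$. Then $0\le f(z)-\max_az^a\le\beta^{-1}\log M$.

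The third derivative of $\theta\mapsto f(z+\theta v)$ is $\beta^2$ times the third central moment of $v^a$ under the probability weights $p_a(\theta)\propto e^{\beta(z^a+\theta v^a)}$. Its absolute value is at most
$$8\beta^2\sum_ap_a(\theta)|v^a|^3\le8\beta^2\sum_{a,b}p_a(0)p_b(0)\,|v^a|^3e^{\beta\theta(v^a-v^b)},$$
by Jensen's inequality applied to the normalizing constant. Take $v$ to be $Y_i$ or a centered Gaussian vector with the same covariance, and let $0\le\theta\le n^{-1/2}$. Since $\beta\theta\le1$, the last expression has mean at most $C\beta^2$, uniformly in $z$.

Replace the $Y_i$ by independent Gaussians one at a time. The first two Taylor terms agree in expectation, so each replacement costs at most $C\beta^2n^{-3/2}$. The total error is at most $\beta^{-1}\log M+C\beta^2n^{-1/2}$, as claimed. $\square$

Let $\mathcal M_m\subset\mathcal M$ consist of the functions with values in $\{0,1/m,\dots,1\}$ that are constant on each interval $((a-1)/m,a/m]$. Then $|\mathcal M_m|=\binom{2m}m\le4^m$. For $h\in\mathcal M$, let $h^*\in\mathcal M_m$ equal $\lceil mh(a/m)\rceil/m$ on the $a$th interval. Setting $h^*=0$ on $(-\infty,0]$, we have
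$$h^*(x-1/m)-1/m\le h(x)\le h^*(x).\tag{4}$$
The two bounds in (4) are at $L^1$ distance at most $2/m$.

**Lemma A.3** *For the uniform measure on the square, $g(\mathcal M_m)\asymp\log^{3/4}(em)$.*

**Proof:** Lemma A.2 gives $g(\mathcal M_m)\le\rho_{m^4}(\mathcal M)+C$. Lemma A.1, with the brackets (4), gives $\rho_{m^2}(\mathcal M)\lesssim g(\mathcal M_m)+1$. Also $g(\mathcal M_m)\ge c$, because $\mathcal M_m$ contains the constants $0$ and $1$. Both bounds now follow from (3). $\square$

### A.2 Proof of Theorem 2.2

**Proof:** The lower bounds are the case $q=1$ of Theorem 4.2(i) and of (10) below, and their proofs do not use this section.

Let $\mathcal O=\{O_s:s\text{ sorted}\}$. We show that for every $F\in\mathcal F_d$,
$$\rho_n(\mathcal O)\lesssim\sqrt L\,\ell_n^{3/4}.\tag{5}$$
Both one-sided suprema of $\widetilde F_n-F$ are nonnegative, so symmetrization gives $\sqrt n\,\mathbb E\|\widetilde F_n-F\|_\infty\le4\rho_n(\mathcal O)$. Thus (5) implies the upper bound, and bounded differences then gives (1). Since $\rho_n\le\sqrt n$, we may assume $n>L$.

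We may also assume uniform marginals. Indeed, let $G$ be the common marginal CDF, and put
$$U^j=G(X^j-)+V^j\big(G(X^j)-G(X^j-)\big)$$
with independent uniform $V^j$. The law of $U$ is invariant and has uniform marginals. Almost surely, for all $s$, we have $X\le s$ if and only if $U\le(G(s^j))_j$. The latter point is sorted whenever $s$ is.

*Step 1: a fixed skeleton.* Let $\mathcal O_u$ consist of the sorted orthants with skeleton $u$, and take $b$ and $w_r$ from Proposition 2.1. For $j\in I_r$ with $r\ge1$, define
$$H_r(v)=\mathbb P(X^j\le v\mid X\le b,\ X^j>u_{r-1}),$$
with $H_r=0$ if $w_r=0$. This function is continuous. By invariance it does not depend on $j\in I_r$.

For a sorted $s$ with skeleton $u$, define $h_{s,r}\in\mathcal M$ by $h_{s,r}(x)=H_r(s^j)$, where $j=k_{r-1}+\lceil x|I_r|\rceil$. If $s'$ is another such point, every point of $O_s\triangle O_{s'}$ lies in $O_b$ and has some coordinate $j\ge2$ between $s^j$ and $s'^j$. Both thresholds are at least $u_{r-1}$ when $j\in I_r$. A union bound therefore gives
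$$P(O_s\triangle O_{s'})\le\sum_{r=1}^L\frac{w_r}{|I_r|}\sum_{j\in I_r}|H_r(s^j)-H_r(s'^j)|=\sum_{r=1}^Lw_r\|h_{s,r}-h_{s',r}\|_1.\tag{6}$$

Let $m=\lceil\sqrt{n/L}\rceil$. Partition these points $s$ into at most $4^{mL}$ classes according to $(h_{s,1}^*,\dots,h_{s,L}^*)$. The coordinatewise infimum and supremum of a class are sorted and have skeleton $u$. By continuity of $H_r$, their functions obey the same bounds (4) as the members of the class. By (6) and Proposition 2.1, the orthants of each class therefore lie in a bracket of size at most $4/m$.

Choose one point from each class, and let $\mathcal A_0$ be the resulting set of orthants. For distinct representatives, (4) and (6) give
$$P(O_s\triangle O_{s'})\le\sum_rw_r\|h^*_{s,r}-h^*_{s',r}\|_1+8/m .$$
The right side is the increment variance of the process
$$\sum_r\sqrt{w_r}\,W_r(h_{s,r}^*)+2m^{-1/2}\xi_s,$$
where the $W_r$ are white noises on the square and the $\xi_s$ are standard Gaussians, all independent. Gaussian comparison, Lemma A.3 and $\sum_r\sqrt{w_r}\le\sqrt{2L}$ yield
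$$g(\mathcal A_0)\le\sqrt{2L}\,g(\mathcal M_m)+2\sqrt{2L\log4}\lesssim\sqrt L\log^{3/4}(em).$$
The other two terms in Lemma A.1 are at most of order $\sqrt n/m$ and $mL/\sqrt n$, and both are $O(\sqrt L)$. Hence
$$\mu:=\sup_u\rho_n(\mathcal O_u)\lesssim\sqrt L\log^{3/4}(en/L).\tag{7}$$

*Step 2: all skeletons.* We use a sample compression argument (see Floyd & Warmuth, 1995). For nonempty $J\subset\{1,\dots,n\}$, define the sorted point $s(J)$ by
$$s(J)^j=\max\{X_i^a:i\in J,\ a\le j\},$$
and let $u(J)$ be its skeleton.

Suppose $s$ is sorted and $S=\{i:X_i\le s\}$ is nonempty. Then $X_i\le s(S)\le s$ for $i\in S$, so $O_{s(S)}$ and $O_s$ contain the same observations. Each of the $L+1$ entries of $u(S)$ is attained by one observation in $S$. Hence $u(S)=u(J)$ for some $J$ with $|J|\le L+1$. It follows that
$$\sup_{O\in\mathcal O}\sum_i\epsilon_i[X_i\in O]\le L+1+\max_{|J|\le L+1}D_J,$$
where $D_\emptyset=0$ and otherwise
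$$D_J=\sup_{O\in\mathcal O_{u(J)}}\sum_{i\notin J}\epsilon_i[X_i\in O].$$

Condition on $(X_i)_{i\in J}$. The skeleton $u(J)$ is then fixed and the other observations are i.i.d. Adding independent centered terms cannot decrease an expected supremum, so $D_J$ has conditional mean at most $\mu\sqrt n$. Bounded differences gives $\mathbb Ee^{\lambda(D_J-\mu\sqrt n)}\le e^{\lambda^2n/2}$ for $\lambda>0$. There are at most $(en/(L+1))^{L+1}$ sets $J$, so
$$\rho_n(\mathcal O)\le\frac{L+1}{\sqrt n}+\mu+\sqrt{2(L+1)\log\frac{en}{L+1}}\lesssim\sqrt L\log^{3/4}(en/L).\tag{8}$$

*Step 3: large samples.* For $n\le d^8$, (8) implies (5). For $n>d^8$, we must show $\rho_n(\mathcal O)\lesssim L^{5/4}$.

For $k\ge1$, let $\mathcal G_k\subset\mathcal O$ consist of the orthants with corner in $(2^{-k}\mathbb Z)^d$. Then $\log|\mathcal G_k|\le2dk$. Rounding down to this grid preserves sortedness, and each grid cell gives a bracket of size at most $d2^{-k}$. With $K=\lceil\log_2n\rceil\ge3L$, Lemma A.1 gives $\rho_n(\mathcal O)\lesssim g(\mathcal G_K)+1$.

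Rounding and the Gaussian maximal inequality also give
$$g(\mathcal G_{k+1})\le g(\mathcal G_k)+2d\sqrt{(k+1)2^{-k}} .$$
These increments sum to $O(1)$ over $k\ge3L$, so $g(\mathcal G_K)\le g(\mathcal G_{3L})+C$. Finally, Lemma A.2 and (8), both at sample size $d^8$, give
$$g(\mathcal G_{3L})\le\rho_{d^8}(\mathcal O)+C(dL)^{2/3}d^{-4/3}\lesssim L^{5/4}.\qquad\square$$

### A.3 Proof of Lemma 3.2

**Proof:** We use geometrically growing blocks, as Birgé (1987) does for monotone densities. Call $j\in\{1,\dots,d\}$ a *knot* if $j=d$ or $j=\lceil(1+\varepsilon)^a\rceil$ for some integer $a\ge0$. There are $V\lesssim L/\varepsilon$ knots. For an integer $1\le m\le d$, the largest knot $m'\le m$ satisfies $m\le(1+\varepsilon)m'$. Put $0'=0$.

Since $\phi_t=\phi_{\operatorname{sort}t}$, it suffices to consider sorted points $s$. Obtain $s_\varepsilon$ by replacing each $s^j$ with the coordinate of $s$ at the first knot that is at least $j$. If $m$ coordinates of $s$ lie strictly below some level, then exactly $m'$ coordinates of $s_\varepsilon$ do. With $a_k=m_k'/(d-k+1)$, Proposition 3.1 gives
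$$\prod_k\big(1-(1+\varepsilon)a_k\big)_+\le\phi_s(x)\le\phi_{s_\varepsilon}(x)=\prod_k(1-a_k)_+ .$$
If some $a_k\ge1$, all these quantities vanish. Otherwise, telescoping the products gives
$$0\le\phi_{s_\varepsilon}(x)-\phi_s(x)\le\varepsilon\sum_ka_k\prod_{l\ne k}(1-a_l)\le\varepsilon.\tag{9}$$
The last step holds because the sum is the probability of exactly one success in independent trials.

Membership of $x$ in $O_{s_\varepsilon}$ is an orthant condition on the $V$ maxima of $x$ over the blocks between knots. So the sets $O_{s_\varepsilon}$ form a class of VC dimension at most $V$. If $\overline Q$ is the average of $Q$ over $S_d$, Jensen's inequality gives
$$\|\phi_t-\phi_{t'}\|_{L^2(Q)}^2\le\overline Q(O_t\triangle O_{t'}).$$
The functions $\phi_{s_\varepsilon}$ therefore have an $\varepsilon$-cover of log-cardinality at most $CV\log(e/\varepsilon)$. By (9), it is a $2\varepsilon$-cover of all the $\phi_t$. Replace $\varepsilon$ by $\varepsilon/2$. $\square$

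### A.4 Proof of Theorem 3.3

**Proof:** For $F\in\mathcal F_d$, we have $\mathbb E\phi_t(X)=F(t)$. The upper bound follows from Lemma 3.2 and the entropy integral, since $\int_0^1\sqrt{\varepsilon^{-1}\log(e/\varepsilon)}\,d\varepsilon<\infty$.

For the lower bound, we use the standard fact that the minimax $\ell_1$ risk for a distribution on $R\ge2$ points is at least $c(1\wedge\sqrt{R/n})$; see, for example, Han et al. (2015). If $d\le3$, apply it to the two points $(0,\dots,0)$ and $(1,\dots,1)$.

Otherwise let $R=\lfloor\log_2d\rfloor$. For $1\le r\le R$, define $p_r$ by $(1-p_r)^{2^{r-1}}=1/2$. Let $G_r$ be the CDF of a vector whose i.i.d. coordinates equal $r/R$ with probability $p_r$ and $0$ otherwise.

For $S\subset\{1,\dots,R\}$, choose $t_S$ so that the number of its coordinates strictly below $r/R$ is $2^{r-1}$ for $r\in S$ and $2^r$ for $r\notin S$. Such a point exists because these counts are nondecreasing in $r$ and at most $d$. Then $G_r(t_S)=(1+[r\in S])/4$. For probability vectors $\pi$ and $\pi'$, the mixtures $G_\pi=\sum_r\pi_rG_r$ satisfy
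$$\max_S|G_\pi(t_S)-G_{\pi'}(t_S)|=\tfrac18\|\pi-\pi'\|_1 .$$

From a sample of $\pi$ we can simulate a sample of $G_\pi$ and compute $\hat F$. If $\hat\pi$ minimizes $\max_S|\hat F(t_S)-G_{\hat\pi}(t_S)|$, then $\|\hat\pi-\pi\|_1\le16\|\hat F-G_\pi\|_\infty$. The lower bound follows because $R\asymp L$. $\square$

### A.5 Proof of Theorem 4.2

**Proof:** *Upper bounds.* Condition on the data. The $N=nq$ points $Z_{ik}=\sigma_{ik}^{-1}(X_i)$ are independent, and the average $\overline P$ of their laws has CDF $\overline F_n\in\mathcal F_d$. Let $\mathcal A$ be $\mathcal O$ in part (i) and the class of all orthants in part (ii). Symmetrization gives $\mathbb E\|\hat F-\overline F_n\|_\infty\le4B/N$, where
$$B=\mathbb E\sup_{A\in\mathcal A}\sum_{i,k}\epsilon_{ik}[Z_{ik}\in A].$$

We compare $B$ with an i.i.d. sum, by the argument behind Le Cam's Poissonization lemma. Generate $N$ i.i.d. points from $\overline P$ by drawing uniform labels $(i,k)$ and then fresh points from the corresponding laws. By Jensen's inequality, the expected supremum of the signed sum does not increase if we keep only the first occurrence of each label. Nor does it increase if we then replace the indicator that a label occurs by its mean, $1-(1-1/N)^N\ge1-e^{-1}$. Hence $(1-e^{-1})B\le\sqrt N\rho_N(\mathcal A)$, with $\rho_N$ computed under $\overline P$.

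In part (i), use (5). In part (ii), use $\rho_N(\mathcal A)\lesssim\sqrt d$, which holds because orthants have VC dimension $d$. Adding the error of $\overline F_n$ from Theorem 3.3 gives, respectively,
$$\mathcal R(\hat F)\lesssim\sqrt{\frac Ln}+\sqrt{\frac L{nq}}\,\ell_{nq}^{3/4}\qquad\text{and}\qquad\mathcal R(\hat F)\lesssim\sqrt{\frac Ln}+\sqrt{\frac d{nq}} .$$
These are the claimed bounds, since $\ell_{nq}\le\ell_n+\log q$, $(\log q)^{3/4}\lesssim\sqrt q$, and the risk is at most $1$.

For the lower bounds we condition on the auxiliary randomness, so that the permutations are deterministic. Only finitely many points $t$ are used, so no regularity in $t$ is needed.

*Lower bound in (i).* We show that, for uniform $F$, every rule of size $q$ satisfies
$$\sqrt n\,\mathbb E\|\hat F-F\|_\infty\ge c\sqrt{L/q}\;\ell_n^{3/4}-C\sqrt L.\tag{10}$$
For $n\ge L$, Theorem 3.3 gives $\sqrt n\,\mathcal R(\hat F)\gtrsim\sqrt L$, which together with (10) proves the claim. For $n<L$, Theorem 3.3 alone suffices. In proving (10) we may assume $d\ge4$ and $n\ge L$, since otherwise $\ell_n\lesssim1$.

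For $y\in[0,\infty)^d$, define $t(y)$ by $t(y)^j=1/(1+y^j)$, and put
$$\psi_y=\frac{[X\le t(y)]}{F(t(y))}.$$
Then $\mathbb E\psi_y=1$, and independence of the coordinates gives
$$\operatorname{Cov}(\psi_y,\psi_z)=\prod_j(1+y^j\wedge z^j)-1 .$$
Expand the product. Every term is a positive semidefinite kernel by the Schur product theorem, so we may drop all but the linear terms. As $y^j\wedge z^j=\int_0^\infty[v<y^j][v<z^j]\,dv$, we obtain, for any finite collection of points $y_\alpha$ and real coefficients $c_\alpha$,
$$\operatorname{Var}\Big(\sum_\alpha c_\alpha\psi_{y_\alpha}\Big)\ge\sum_j\int_0^\infty\Big(\sum_\alpha c_\alpha[v<y_\alpha^j]\Big)^2dv.\tag{11}$$

Now let $y$ have nonincreasing coordinates with sum at most $1$. Write $t=t(y)$, so that $F(t)\ge e^{-1}$, and set
$$Y_i(y)=\frac1{qF(t)}\sum_{k=1}^q[X_i\le\sigma_{i,k,t}(t)]-1 .$$
These variables are centered, lie in $[-2,2]$, and satisfy
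$$\sqrt n\,\|\hat F-F\|_\infty\ge e^{-1}n^{-1/2}\sum_iY_i(y).\tag{12}$$

For two such vectors $y$ and $z$, apply (11) to $Y_i(y)-Y_i(z)$. The points $y_\alpha$ are $q$ rearrangements of $y$ with coefficient $1/q$ and $q$ rearrangements of $z$ with coefficient $-1/q$. Call the inner sum in (11) $\Delta_j(v)$. It is an integer multiple of $1/q$, so $\Delta_j(v)^2\ge|\Delta_j(v)|/q$. Whatever the permutations are,
$$\sum_j\Delta_j(v)=\#\{j:y^j>v\}-\#\{j:z^j>v\}.$$
The two sets on the right are nested, because $y$ and $z$ are nonincreasing. Consequently
$$\mathbb E\big(Y_i(y)-Y_i(z)\big)^2\ge\frac1q\int_0^\infty\Big|\sum_j\Delta_j(v)\Big|\,dv=\frac1q\|y-z\|_1.\tag{13}$$

We next choose a finite family of vectors. Let
$$R=\big\lfloor\tfrac12\log_2d\big\rfloor,\qquad m=\big\lfloor\min\{d,n/L\}^{1/4}\big\rfloor .$$
Then $R\asymp L$, $\log(em)\asymp\ell_n$ and $m2^R\le d$. Split the first $m(2^R-1)$ coordinates into consecutive blocks $r=1,\dots,R$, where block $r$ consists of $m$ consecutive groups of $2^{r-1}$ coordinates. Given $h_1,\dots,h_R\in\mathcal M_m$, set
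$$y^j=\frac{2-h_r(a/m)}{Rm2^r}\quad\text{for $j$ in group $a$ of block $r$},$$
and set the remaining coordinates to zero. Each such $y$ is nonincreasing, and each block has sum at most $1/R$. If $z$ is built from $h_1',\dots,h_R'$, then
$$\|y-z\|_1=\frac1{2R}\sum_r\|h_r-h_r'\|_1 .$$

Let $Z(y)$ be the centered Gaussian process on this family with the covariance of $n^{-1/2}\sum_iY_i(y)$. By (13), its increment variances dominate those of $(2Rq)^{-1/2}\sum_rW_r(h_r)$, where the $W_r$ are independent white noises on the square. The $h_r$ can be optimized separately, so Sudakov–Fernique and Lemma A.3 give
$$\mathbb E\max_yZ(y)\ge\sqrt{\frac R{2q}}\;g(\mathcal M_m)\gtrsim\sqrt{L/q}\;\ell_n^{3/4}.$$
The family has at most $4^{mR}$ members. By Lemma A.2, replacing $Z$ with $n^{-1/2}\sum_iY_i$ changes the expected maximum by at most $C(mR)^{2/3}n^{-1/6}\lesssim\sqrt L$. With (12), this proves (10).

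*Lower bound in (ii).* If $q>d/2$, Theorem 3.3 suffices. Otherwise put $p=q/d\le1/2$, and let $X$ be uniform on the basis vectors $e_1,\dots,e_d$. Write $\sigma_{i,k}$ for the permutations of the rule, and let
$$N_{ij}=\#\{k:\sigma_{i,k}^{-1}(X_i)=e_j\}.$$
For fixed $j$, these counts are independent nonnegative integers with mean $p$. Maximizing over $t\in\{0,1\}^d$ gives
$$\|\hat F-F\|_\infty\ge\frac1{2nq}\sum_{j=1}^d\Big|\sum_iN_{ij}-np\Big| .$$

Every convex function $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ at integers $k$. So replacing the $N_{ij}$ one at a time by independent Bernoulli variables with mean $p$ does not increase the expected absolute value.

A centered binomial variable $V$ with variance $v=np(1-p)$ has $\mathbb EV^4\le v+3v^2$. Hölder's inequality then gives
$$\mathbb E|V|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\gtrsim np\wedge\sqrt{np}.$$
Therefore $\mathcal R(\hat F)\gtrsim1\wedge\sqrt{d/(nq)}$. Combining this with Theorem 3.3 completes the proof. $\square$
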